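# Small Prediction Errors Add Up: Asymptotically Tight NP-Hardness for Learning-Augmented Unrelated-Machines Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

Baba, Bampis and Mitropoulos (2026) showed that a prediction of the heavy assignments in $R\|C_{\max}$ yields, in polynomial time, makespan at most $\mathrm{OPT}+\max\{\varepsilon\mathrm{OPT},R^-\}+R^+$. Here $R^-$ measures false negatives and $R^+$ measures false positives. We ask whether an algorithm must pay for both errors at once. Under restricted assignment it need not: the sum can be replaced by a maximum. On unrelated machines with small errors it must, unless $\mathrm P=\mathrm{NP}$. Suppose the two additive terms are at most $a\,\mathrm{OPT}$ and $b\,\mathrm{OPT}$, for fixed rationals $a\ge\varepsilon$ and $b>\varepsilon$ with $a+b\le 12^{-3}$. We prove that it is NP-hard to achieve ratio $1+a+b-9a(a+b)^{1/3}$, whereas their algorithm achieves $1+a+b$. Consequently, unless $\mathrm P=\mathrm{NP}$, their additive term is the least monotone, scale-invariant function of $(\varepsilon\mathrm{OPT},R^-,R^+)$ that can be guaranteed in polynomial time.

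## 1 Introduction

Makespan minimization on unrelated machines, denoted $R\|C_{\max}$, is a basic problem in scheduling. Job $j$ takes time $p_{ij}$ on machine $i$, and we seek an assignment whose largest machine load is as small as possible. Lenstra et al. (1990) gave a 2-approximation and proved that ratios below $3/2$ are NP-hard. Azar et al. (2026) showed that 2 is the best constant under the Almost-Exponential Time Hypothesis (Almost-ETH).

Learning-augmented algorithms get around such barriers by using a prediction of an optimal solution. Their guarantees depend on the prediction error, so one wants to know the best possible dependence. For selection problems, Antoniadis et al. (2025) gave an algorithm that pays for both false positives and false negatives. They also proved a matching lower bound under the Unique Games Conjecture.

Baba et al. (2026) obtained a guarantee of this kind for $R\|C_{\max}$:
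$$
C_{\max}\le \mathrm{OPT}+\max\{\varepsilon\mathrm{OPT},R^-\}+R^+. \tag{1}
$$
Here $R^-$ is the largest heavy job that the prediction misses, and $R^+$ is the largest wrongly predicted heavy load on one machine. They give no lower bound. The two additive terms come from different steps of their algorithm. It loses $R^+$ by fixing the predicted jobs, and it loses $\max\{\varepsilon\mathrm{OPT},R^-\}$ by rounding a linear program (LP) for the other jobs.

Both losses are maxima over machines, so they add only when they fall on the same machine. A better algorithm might keep them apart, for instance by correcting the prediction on the machines where rounding is expensive. This could save up to half of the additive term in (1), and lower bounds for each error alone cannot exclude it.

In this work we show that, for small errors on unrelated machines, saving any constant fraction of the additive term is NP-hard. Table 1 compares the bounds.

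**Table 1.** Bounds on (best polynomial-time ratio) $-\,1$ when $\max\{\varepsilon\mathrm{OPT},R^-\}\le a\,\mathrm{OPT}$ and $R^+\le b\,\mathrm{OPT}$. Here $\varepsilon\le a\le1$ and $\varepsilon<b\le1$ are fixed rationals. The padding arguments are described in Section 2.

| Source | Type | Bound | Assumption |
|---|---|---|---|
| Baba et al. (2026) | upper | $a+b$ | none |
| Padding Lenstra et al. (1990) | lower | $\max\{a/2,\min\{b,1/2\}\}$ | $\mathrm P\ne\mathrm{NP}$ |
| Padding Azar et al. (2026) | lower | $\max\{a,b\}$ | Almost-ETH |
| Corollary 5.4 | lower | $a+b-9a(a+b)^{1/3}$ | $\mathrm P\ne\mathrm{NP}$, $a+b\le12^{-3}$ |
| Proposition 5.7 | upper | $\max\{a,b\}$ | restricted assignment |

Our contributions are the following.

- We prove that (1) is asymptotically tight in both errors simultaneously, unless $\mathrm P=\mathrm{NP}$. As $a+b\to0$, the best ratio is $1+(1-o(1))(a+b)$, whatever the proportion between $a$ and $b$.
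- Under the same assumption, the additive term in (1) is pointwise optimal among monotone, scale-invariant functions of $(\varepsilon\mathrm{OPT},R^-,R^+)$.
- We show that for restricted assignment the sum in (1) can be replaced by a maximum.

The reduction has two parts. The first places one mispredicted job, called a *lock*, on each of many machines. In a no-instance, only an $O(a+b)$ fraction of the locks can be moved. The second part uses these same machines to force a rounding loss close to $a$ on a machine that still carries its lock. The schedule chooses which locks to move, so the second part is built to tolerate adversarial faults.

## 2 Related work

**Learning-augmented scheduling.** The closest work is Baba et al. (2026), whose model and error measures we use unchanged. Xefteris (2026) studies restricted assignment with an error measured by the total volume to be reassigned. Bampis et al. (2026) prove hardness of recovering an exactly optimal schedule from several kinds of noisy predictions. Schieber et al. (2026) give algorithms and hardness results for error-free advice about long jobs. To our knowledge, no earlier lower bound addresses the sum in (1).

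**Hardness without predictions.** Classical hardness transfers to each error separately by padding. Suppose that ratios below $1+c$ are hard for $R\|C_{\max}$.

- Scale the target makespan to $a$, forbid longer assignments, and add a correctly predicted job of size $1-a$ to each machine. This gives the lower bound $ca$.
- Alternatively, scale the target to 1. Predict each job on a new private machine that already has load 1 and on which the job takes time $b$. This gives $\min\{b,c\}$.

Taking $c=1/2$ and $c=1$ gives the padding rows of Table 1. These bounds also apply to large errors, but they never exceed $\max\{a,b\}$. For $a=b\to0$, our bound is asymptotically twice the better of them and needs only $\mathrm P\ne\mathrm{NP}$.

**Techniques.** Encoding a choice by a large job that displaces small jobs is standard (Lenstra et al., 1990; Chakrabarty et al., 2015). Our locks check these choices with complementary sets, as in the set cover reductions of Lund and Yannakakis (1994) and Feige (1998). Carrying a signal on many wires and repeatedly restoring it with threshold gates is the multiplexing idea of von Neumann (1956), which we implement with machine loads.

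## 3 Problem setup

**Problem definition.** There are $m$ machines, $n$ jobs, and processing times $p_{ij}\in\mathbb Q_{>0}\cup\{\infty\}$. A schedule $\sigma:[n]\to[m]$ has makespan $C_{\max}(\sigma)=\max_i\sum_{j:\sigma(j)=i}p_{ij}$, and $\mathrm{OPT}$ is the minimum makespan.

**Prediction model.** A prediction is a map $\widehat\phi:[n]\to[m]\cup\{\bot\}$. Fix $\varepsilon\in(0,1)$ and an optimal schedule $\sigma^\star$. Call job $j$

- *predicted heavy* if $\widehat\phi(j)\ne\bot$ and $p_{\widehat\phi(j),j}>\varepsilon\mathrm{OPT}$;
- a *false positive* if it is predicted heavy and $\widehat\phi(j)\ne\sigma^\star(j)$;
- *missed* if it is not predicted heavy and $p_{\sigma^\star(j),j}>\varepsilon\mathrm{OPT}$.

With $\max\emptyset=0$, the error measures of Baba et al. (2026) are
$$
R^-=\max_{j\text{ missed}}p_{\sigma^\star(j),j},
\qquad
R^+=\max_{i\in[m]}\sum_{\substack{j\text{ false positive}\\ \widehat\phi(j)=i}}p_{ij}.
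$$

An input is *$(\varepsilon,r^-,r^+)$-accurate* if some optimal schedule has $R^-\le r^-\mathrm{OPT}$ and $R^+\le r^+\mathrm{OPT}$. A nonzero $R^+$ always exceeds $\varepsilon\mathrm{OPT}$, so any $r^+\le\varepsilon$ is the same promise as $r^+=0$. We therefore call a rational triple *admissible* if $\varepsilon\in(0,1)$, $r^-\ge0$, and either $r^+=0$ or $r^+>\varepsilon$. Throughout,
$$
a=\max\{\varepsilon,r^-\},\qquad b=r^+,\qquad s=a+b.
$$
By (1), ratio $1+s$ is achievable in polynomial time on accurate inputs.

**Starting problems.** We use two standard hardness results.

**Fact 3.1 (Label Cover; Arora et al., 1998; Raz, 1998; biregular form as in Feige, 1998).** *For every $\eta>0$ there are finite alphabets $\Sigma_V,\Sigma_U$ and a polynomial-time reduction with the following properties. It maps a 3-CNF formula $\Phi$ to a biregular bipartite graph $(V,U,E)$ with a map $\pi_{vu}:\Sigma_V\to\Sigma_U$ on each edge. If $\Phi$ is satisfiable, some labeling $\ell$ has $\pi_{vu}(\ell_v)=\ell_u$ on every edge. Otherwise, every labeling satisfies this equation on at most an $\eta$ fraction of the edges.*

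**Fact 3.2 (Set Cover; Bellare et al., 1993).** *For every constant $g\ge1$ there is a polynomial-time reduction from 3-CNF formulas $\Phi$ to a set system and an integer $k\ge1$ with the following properties. If $\Phi$ is satisfiable, at most $k$ sets cover all elements. Otherwise, every cover has more than $gk$ sets.*

We may assume that every set is nonempty and that every element lies in some set.

## 4 Reduction

Fix an integer $M\ge2$ and an admissible triple with
$$
s\le\frac1{216M^3}. \tag{2}
$$
Given $\Phi$, apply Fact 3.1 with $\eta=9s^2$. By taking disjoint copies of the graph, ensure that $N:=|V|\ge1/a$. Apply Fact 3.2 to the same formula with $g=16M^2$.

The reduction has two layers. The inner layer builds a component called a *relay* and attaches locks to it using the Label Cover instance. The outer layer connects relays according to the Set Cover instance. All unspecified processing times are $\infty$. The value 3 would serve equally well, since we only consider schedules of makespan below 2.

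### 4.1 Inner layer: relays and locks

**Step 1: Represent jobs by arcs.** We describe most of the instance by a directed multigraph. Each node $x$ is a machine with an *input weight* $\alpha_x$, an *output weight* $\beta_x$, and a *base load* $c_x$.

- Each arc $(x,y)$ is a job of size $\beta_x$ on $x$ and size $\alpha_y$ on $y$.
- Each node $x$ has a *filler* job of size $c_x-\alpha_x\deg^{\rm in}(x)$ that runs only on $x$. A filler of size zero is omitted.

In a given schedule, an arc is *active* if its job runs on its tail. Let $\mathrm{in}(x)$ and $\mathrm{out}(x)$ count the active arcs entering and leaving $x$. The arc jobs and the filler then put load
$$
c_x+\beta_x\,\mathrm{out}(x)-\alpha_x\,\mathrm{in}(x) \tag{3}
$$
on $x$. Thus active incoming arcs make room for active outgoing arcs.

A *cable* is a set of $MN$ arcs. A relay has one or two input cables and one or two output cables. Its nodes are defined in the next two steps, and all have base load 1.

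**Step 2: Widen the input along ladders.** Let
$$
W=64M^3,\qquad d_0=M,\qquad d_{t+1}=\min\{W,\ d_t+\lfloor d_t/M\rfloor\},
$$
and let $L$ be the first index with $d_L=W$. If $d_t\ge2^qM$ for an integer $q\ge0$, then $d_{t+M}\ge\min\{W,2^{q+1}M\}$. Hence $L\le M\lceil\log_2(64M^2)\rceil$, and we have
$$
L+1\le M(8+2\log_2M)\le5M^2,
\qquad
\frac{M}{M+1}\le\frac{d_t}{d_{t+1}}\le1. \tag{4}
$$

A relay contains $N$ *ladders*, each with its own nodes $x_0,\dots,x_L$ of input weight $a$. In each ladder, $x_0$ is the head of $M$ arcs of each input cable. For $t<L$, there are $d_{t+1}$ parallel arcs from $x_t$ to $x_{t+1}$, and $x_t$ has output weight $a\,d_t/d_{t+1}$.

**Step 3: Combine the ladders at gates.** Each arc of each output cable has its own tail, called a *gate*. The relay therefore has $G\in\{MN,2MN\}$ gates. The last node $x_L$ of every ladder has one arc to every gate of the relay, and has output weight $aW/G$. Every gate has input weight $a/N$ and output weight $a$.

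We partition the nodes of the relay into *blocks* of size $N$. For each $t$, the $N$ copies of $x_t$ form a block. The gates of each output cable are split arbitrarily into $M$ blocks.

**Step 4: Attach the locks.** If $b>0$, each block gets a private copy of the following gadget. Identify the nodes of the block with $V$.

- *Label machines.* There is a machine $(v,\ell)$ for each $v\in V$ and $\ell\in\Sigma_V$.
- *Locks.* The lock of $v$ is a job of size $b$ on node $v$ and size 1 on each label machine $(v,\ell)$.
- *Test machines.* Let $\mathcal T$ be the set of triples $(u,v,v')$ in which $v$ and $v'$ are neighbors of $u\in U$, possibly equal. There is a machine $(u,v,v',f)$ for each such triple and each $f:\Sigma_U\to\{0,1\}$. Let $Q=|\mathcal T|\,2^{|\Sigma_U|}$ be the number of test machines.
- *Claims.* The test machine $(u,v,v',f)$ is *claimed* by each $(v,\ell)$ with $f(\pi_{vu}(\ell))=0$, and by each $(v',\ell')$ with $f(\pi_{v'u}(\ell'))=1$.
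- *Probes.* For each claim there are $h=\lceil1/a\rceil$ jobs. Each has size $N/(Qh)$ on the claiming label machine and size $1/h$ on the test machine.

By biregularity, each vertex of $V$ is the second entry of $|\mathcal T|/N$ triples and the third entry of equally many. In each role, a label claims half of the test machines of the triple. The two halves are disjoint when $v=v'$. So every label machine claims exactly $Q/N$ test machines, and its probes have total size 1 on it.

In a given schedule, a relay node is *locked* if its lock runs on it. Its load is then (3) plus $b$. If $b=0$, we omit this step and regard every relay node as locked.

### 4.2 Outer layer: connecting the relays

**Step 1: Build a graph of bounded degree.** Start with a source, a vertex for each set $S$, a vertex for each element $e$, and a sink for each element. Add edges from the source to every $S$, from $S$ to every $e\in S$, and from $e$ to its sink. Replace the out-star of each $S$ by a binary out-tree, and the in-star of each $e$ by a binary in-tree.

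The resulting graph $H$ is acyclic. Apart from the source and the sinks, its vertices have in-degree and out-degree in $\{1,2\}$. Each sink has one incoming edge. The sink of $e$ is reachable from $S$ exactly when $e\in S$.

**Step 2: Replace vertices by machines.** Replace each edge of $H$ by a cable, and each vertex other than the source and the sinks by a relay.

The source is a single node with base load 0 and output weight $1/(kMN)$. Each sink is a single node with base load 2 and input weight $1/(MN)$, so its filler has size 1. The source and the sinks have no locks.

**Step 3: Define the prediction.** Predict each lock on its relay node and each filler on its only machine. Predict $\bot$ for all arc jobs and probes.

The construction takes polynomial time, because $M,a,b$ and the alphabets are constants. The fillers of relay nodes are positive, since $\alpha_x\deg^{\rm in}(x)\le aW<1$ by (2). Moreover, $G\ge N\ge1/a\ge W$ and $Q\ge N$. It follows that
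$$
\text{every finite processing time of an arc job or a probe is at most }a. \tag{5}
$$

## 5 Analysis

Call a schedule *short* if its makespan is at most $1+b+(1-1/M)a$. In particular, all loads of a short schedule are at most $1+s$.

### 5.1 Guarantees for the inner layer

**Lemma 5.1 (Locks).** *Let $b>0$ and consider any block.*

1. *If $\Phi$ is satisfiable, all locks and probes of the block can be placed on its label and test machines with every load equal to 1.*
2. *If $\Phi$ is unsatisfiable, every short schedule leaves at most $9sN$ nodes of the block unlocked.*

*Proof.* For the first part, take a labeling $\ell$ that satisfies every edge. Put the lock of $v$ on $(v,\ell_v)$, and move the probes of that machine to their test machines. Leave all other probes on their label machines. Every label machine has load 1. For each test machine $(u,v,v',f)$ we have $\pi_{vu}(\ell_v)=\pi_{v'u}(\ell_{v'})$. So exactly one of its claims comes from a machine holding a lock, and its load is 1.

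For the second part, let $Z\subseteq V$ be the set of unlocked nodes and let $z=|Z|/N$. The lock of each $v\in Z$ runs on some label machine $(v,\ell_v)$, which we call *chosen*. A chosen machine can keep at most an $s$ fraction of its probes. Hence the test machines claimed by chosen machines carry total load at least
$$
(1-s)\,|Z|\,\frac QN=(1-s)zQ. \tag{6}
$$

We next bound the number of these test machines. Let $z_u$ be the fraction of the neighbors of $u$ that lie in $Z$. By biregularity, the average of $z_u$ over $u\in U$ is $z$. The fraction of triples $(u,v,v')$ with $v,v'\in Z$ is the average of $z_u^2$, which is at least $z^2$.

Say that such a triple *agrees* if $\pi_{vu}(\ell_v)=\pi_{v'u}(\ell_{v'})$. At most $\eta|\mathcal T|$ triples agree. To see this, label $V\setminus Z$ arbitrarily, and give each $u$ the label $\pi_{v'u}(\ell_{v'})$ for a uniformly random neighbor $v'$. The expected fraction of satisfied edges is at least the fraction of $\mathcal T$ that agrees, and it is at most $\eta$ by Fact 3.1.

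So at least $(z^2-\eta)|\mathcal T|$ triples have $v,v'\in Z$ and disagree. For each of them, a quarter of the functions $f$ give a test machine claimed by two chosen machines. The chosen machines make $zQ$ claims in total, so they claim at most $\bigl(z-(z^2-\eta)/4\bigr)Q$ distinct test machines. Each has load at most $1+s$. Together with (6), this gives
$$
(1-s)z\le(1+s)\Bigl(z-\frac{z^2-\eta}4\Bigr),
\qquad\text{that is,}\qquad
(1+s)(z^2-9s^2)\le8sz.
$$
If $z>9s$, then $(z-9s)(z+s)>0$, so $z^2-9s^2>8sz>0$. This contradicts the last inequality. ∎

Call a cable *quiet* if at most $N/(8M)$ of its arcs are active.

**Lemma 5.2 (Relays).** *Consider any relay.*

1. *The value (3) is at most 1 on every node of the relay in each of two situations: (i) no arc with its tail in the relay is active; (ii) all such arcs are active, and so are all arcs of some input cable.*
2. *Suppose that a short schedule leaves at most $9sN$ nodes of each block unlocked. If all input cables are quiet, then all output cables are quiet.*

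*Proof.* In situation (i), $\mathrm{out}(x)=0$ at every node. In situation (ii), a ladder node $x=x_t$ has $\beta_x\mathrm{out}(x)=a\,d_t\le\alpha_x\mathrm{in}(x)$, including when $t=0$ or $t=L$. A gate has $\beta_x\mathrm{out}(x)=a=\alpha_x\mathrm{in}(x)$. This proves the first part.

For the second part, the load of a locked node is (3) plus $b$. So every locked node $x$ satisfies
$$
\beta_x\,\mathrm{out}(x)-\alpha_x\,\mathrm{in}(x)\le(1-1/M)\,a. \tag{7}
$$

Call a ladder *bad* if an active arc enters its first node or if one of its nodes is unlocked. Call it *good* otherwise. By (2) and (4), the number of bad ladders is at most
$$
2\cdot\frac N{8M}+(L+1)\,9sN\le\frac N{4M}+\frac{45N}{216M}\le\frac N{2M}. \tag{8}
$$

In a good ladder, $\mathrm{in}(x_t)=0$ for every $t$, by induction on $t$. This holds for $t=0$ by definition. Suppose it holds for some $t<L$. By (4), the output weight of $x_t$ is at least $aM/(M+1)$, which exceeds $(1-1/M)a$. So (7) forces $\mathrm{out}(x_t)=0$, and hence $\mathrm{in}(x_{t+1})=0$.

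At the last node of a good ladder, (7) now gives
$$
\mathrm{out}(x_L)\le\frac GW\le\frac N{32M^2}.
$$
Therefore at most $N^2/(32M^2)$ active arcs go from good ladders to gates.

Consider a locked gate $x$ whose outgoing arc is active. Inequality (7) reads $a-(a/N)\,\mathrm{in}(x)\le(1-1/M)a$, so $\mathrm{in}(x)\ge N/M$. The gate has one arc from each ladder. By (8), at least $N/(2M)$ of its active incoming arcs come from good ladders. The number of such gates is therefore at most
$$
\frac{N^2/(32M^2)}{N/(2M)}=\frac N{16M}.
$$

Finally, the gates of one output cable form $M$ blocks. At most $9sMN\le N/(24M^2)\le N/(16M)$ of them are unlocked. Adding the locked and unlocked gates, each output cable has at most $N/(8M)$ active arcs. ∎

**Interpretation.** The proof of the second part uses no load constraint of an unlocked node, so those nodes may behave arbitrarily. Its hypothesis and conclusion use the same threshold $N/(8M)$. The effect of the moved locks therefore does not accumulate, however many relays are composed.

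### 5.2 Guarantees for the outer layer

**Theorem 5.3 (Joint lower bound).** *Fix an integer $M\ge2$ and an admissible triple $(\varepsilon,r^-,r^+)$. Let $a=\max\{\varepsilon,r^-\}$ and $b=r^+$, and suppose that $a+b\le(6M)^{-3}$. Given an instance of $R\|C_{\max}$ with a prediction, it is NP-hard to distinguish between the following cases:*

- *$\mathrm{OPT}=1$ and the input is $(\varepsilon,r^-,r^+)$-accurate;*
- *$\mathrm{OPT}>1+b+(1-1/M)\,a$.*

*Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves ratio $1+b+(1-1/M)a$ on $(\varepsilon,r^-,r^+)$-accurate inputs.*

*Proof.* We analyze the instance of Section 4.

*Completeness.* Suppose that $\Phi$ is satisfiable, and let $\mathcal C$ be a cover with at most $k$ sets. Define a schedule $\sigma^\star$ as follows. Place all locks and probes as in Lemma 5.1(1). Activate the cables from the source to the sets in $\mathcal C$. Also activate every arc whose tail lies in a relay reachable in $H$ from a set in $\mathcal C$, including the relays of these sets. Leave all other arcs inactive.

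Every reachable relay has a fully active input cable. By Lemma 5.2(1), all relay nodes have load at most 1. The source has at most $kMN$ active arcs, so its load is at most 1. Since $\mathcal C$ is a cover, the cable entering each sink is fully active, and each sink has load 1. The filler of a sink has size 1, so $\mathrm{OPT}=1$ and $\sigma^\star$ is optimal.

*Prediction error.* Locks exist only when $b>\varepsilon$, so they are predicted heavy and are not missed. Fillers are predicted correctly, so they are neither missed nor false positives. The false positives are thus exactly the locks, one on each relay node. This gives $R^+=b=r^+$.

A missed job must be an arc job or a probe, and by (5) its size lies in $(\varepsilon,a]$. If such a job exists, then $a=r^-$. In either case $R^-\le r^-$.

*Soundness.* Suppose that $\Phi$ is unsatisfiable and that a short schedule exists. By Lemma 5.1(2), or trivially if $b=0$, each block has at most $9sN$ unlocked nodes. So Lemma 5.2(2) applies to every relay.

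The source has load at most 2, so at most $2kMN$ of its arcs are active. The number of sets whose cable from the source is not quiet is therefore at most
$$
\frac{2kMN}{N/(8M)}=16M^2k=gk.
$$
By Fact 3.2, these sets leave some element $e$ uncovered.

Consider the relays from which the sink of $e$ is reachable. Each of their input cables either comes from another such relay, or leads from the source to a set containing $e$. Cables of the second kind are quiet by the choice of $e$. Applying Lemma 5.2(2) in topological order shows that the cable entering the sink of $e$ is quiet. By (3), this sink has load at least
$$
2-\frac1{MN}\cdot\frac N{8M}=2-\frac1{8M^2}>1+s,
$$
a contradiction.

Finally, an algorithm with the stated ratio would decide 3-SAT. We run it on the constructed input for its polynomial time bound, and accept exactly when it returns a short schedule. ∎

**Interpretation.** The theorem remains true if the algorithm is told $\mathrm{OPT}$ and the set of false positives, since in the first case these are 1 and the set of locks. It also covers the variants of Baba et al. (2026) that insert or edit up to $K$ predicted assignments, because these run in polynomial time for constant $K$.

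**Corollary 5.4 (Optimal ratio for small errors).** *Fix an admissible triple with $a+b\le12^{-3}$. Let $\rho$ be the infimum of the ratios achievable in polynomial time on accurate inputs. Unless $\mathrm P=\mathrm{NP}$,*
$$
1+a+b-9a(a+b)^{1/3}\;<\;\rho\;\le\;1+a+b.
$$

*Proof.* The upper bound is (1). For the lower bound, let $\mu=1/(6s^{1/3})\ge2$ and $M=\lfloor\mu\rfloor$. Then $M\ge2$ and $s\le(6M)^{-3}$. Also $\mu<M+1\le3M/2$, so $1/M<9s^{1/3}$. Apply Theorem 5.3. ∎

The lower-order term disappears for guarantees that, like (1), have the same form at every error scale.

**Corollary 5.5 (Optimal scale-invariant guarantee).** *Let $F:\mathbb R_{\ge0}^3\to\mathbb R$ be nondecreasing in each argument, with $F(tx,ty,tz)=tF(x,y,z)$ for all $t>0$. Suppose that for every rational $\varepsilon\in(0,1)$ some polynomial-time algorithm guarantees*
$$
C_{\max}\le\mathrm{OPT}+F(\varepsilon\mathrm{OPT},R^-,R^+)
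$$
*with respect to every optimal schedule. Unless $\mathrm P=\mathrm{NP}$,*
$$
F(x,y,z)\ge\max\{x,y\}+z
$$
*for all rationals $x>0$, $y\ge0$ and $z\in\{0\}\cup(x,\infty)$.*

*Proof.* Fix $M\ge2$ and a rational $t>0$ with $t(\max\{x,y\}+z)\le(6M)^{-3}$. The triple $(tx,ty,tz)$ is admissible. On inputs accurate for this triple, the algorithm has ratio at most $1+tF(x,y,z)$. Theorem 5.3 gives $F(x,y,z)>z+(1-1/M)\max\{x,y\}$. Now let $M\to\infty$. ∎

**Interpretation.** The excluded range $0<z\le x$ never occurs as a value of $R^+$. So the sum in (1) cannot be replaced by a maximum, by an $\ell_p$ norm with $p>1$, or by the larger term plus $0.99$ times the smaller.

**Remark 5.6 (Full predictions).** The lower bounds also hold if every job must receive a prediction. Take $\lfloor s/\varepsilon\rfloor+1$ disjoint copies of the instance, and add one shared machine with a correctly predicted filler of size 1. Give every arc job and probe size $\varepsilon$ on this machine, and predict it there. These jobs are not predicted heavy, so the errors in the satisfiable case are unchanged. A short schedule puts at most $s/\varepsilon$ of them on the shared machine. Some copy therefore does not use that machine, and the soundness proof applies to this copy.

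### 5.3 When the errors do not add

A lock has size $b$ where it is predicted and size 1 in $\sigma^\star$. The next result shows that the errors can be forced to add only if some false positive is larger on its optimal machine than on its predicted one. The algorithm is a small change to that of Baba et al. (2026): one threshold decides both which predictions are fixed and which assignments the LP may use.

**Proposition 5.7.** *Let $D$ be the largest value of $p_{\sigma^\star(j),j}$ over all false positives $j$. In polynomial time, and without knowing the errors, one can find a schedule of makespan at most*
$$
\mathrm{OPT}+\max\{\varepsilon\mathrm{OPT},R^-,R^+,D\}.
$$
*For restricted assignment, where $p_{ij}\in\{p_j,\infty\}$, this equals $\mathrm{OPT}+\max\{\varepsilon\mathrm{OPT},R^-,R^+\}$.*

*Proof.* We use the rounding theorem of Shmoys and Tardos (1993). It turns a fractional assignment supported on pairs with $p_{ij}\le\tau$ into an integral one in polynomial time, and increases each load by at most $\tau$.

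Let $\tau$ range over 0 and all finite processing times. For each $\tau$, fix every job with $\widehat\phi(j)\ne\bot$ and $p_{\widehat\phi(j),j}>\tau$ on its predicted machine. Assign the other jobs fractionally, using only pairs with $p_{ij}\le\tau$, so as to minimize the maximum total load. Round the solution whenever this LP is feasible, and return the best schedule found.

Let $\tau^\star=\max\{\varepsilon\mathrm{OPT},R^-,R^+,D\}$, which we may assume is finite. Consider the largest candidate $\tau\le\tau^\star$. For this candidate, $p_{ij}\le\tau$ holds exactly when $p_{ij}\le\tau^\star$.

A fixed job has predicted size above both $\varepsilon\mathrm{OPT}$ and $R^+$. It is thus predicted heavy and cannot be a false positive, so it is placed as in $\sigma^\star$. Every other job has size at most $\tau^\star$ in $\sigma^\star$:

- if it is not predicted heavy, its size is at most $\max\{\varepsilon\mathrm{OPT},R^-\}$;
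- if it is a false positive, its size is at most $D$;
- otherwise it is predicted correctly and was not fixed, so its size is at most $\tau$.

Hence $\sigma^\star$ is feasible for the LP, and rounding gives makespan at most $\mathrm{OPT}+\tau^\star$.

Under restricted assignment, every false positive satisfies $p_{\sigma^\star(j),j}=p_j\le p_{\widehat\phi(j),j}\le R^+$. Therefore $D\le R^+$. ∎

## 6 Conclusion

On unrelated machines with small errors, a polynomial-time algorithm must pay for false negatives and false positives together, unless $\mathrm P=\mathrm{NP}$. In this range the ratio of Baba et al. (2026) can be improved by at most $9a(a+b)^{1/3}$. Their additive term is exactly optimal among monotone, scale-invariant ones. Under restricted assignment, the larger of the two terms suffices.

The lower bound is asymptotic, and we have not optimized its constants. It does not determine the best ratio for any fixed $a,b>0$, and it does not show that large errors add. We leave open whether ratio $1+a+b$ can be strictly improved for every fixed pair of positive errors.
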